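# A Short Proof of a Corrected Convergence Guarantee for the Prior Information Aided Network in Grant-Free NOMA

Claude

*Autonomous unpublished manuscript*

***Abstract*— The model-driven prior information aided network (M-PIAN) of Bai *et al.* estimates an $M_s$-sparse channel when $M_r$ of its support indices are known. Its main convergence theorem is false as printed, so we prove a corrected form. Assume bounded noise, normalized weights with mutual coherence $\tilde\mu$, and thresholds in an explicit interval that starts at the published lower limit. A single induction with three one-line cases then gives both support containment and an error bound for every coordinate. If $\rho=\tilde\mu(2M_s-M_r-1)<1$, the bound decays at rate $\rho$ to a noise floor. This is the published rate for $M_r=0$ and $M_r=M_s$. For all other $M_r$ the published rate is too small, and an explicit instance attains our bound at every layer. We also give a direct proof of the companion restricted isometry guarantee, for the noiseless rescaled network used in its original proof.**

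***Index Terms*— Deep unfolding, compressive sensing, partially known support, mutual coherence, massive access.**

## I. Introduction

IN GRANT-FREE non-orthogonal multiple access (NOMA), the base station has to find the transmitted pilots and their channels from a short superimposed observation. Few devices transmit at once, so this is a sparse recovery problem. Every packet that passes its error check reveals one index of the support. In [1], Bai *et al.* exploit these indices through M-PIAN, a version of the learned iterative shrinkage thresholding algorithm (LISTA) [2] that leaves the known coordinates unthresholded. Their main result [1, Theorem 2] asserts that the network has no false alarms and converges linearly up to a noise floor.

Two kinds of proof are closest to this result. In [3], Chen *et al.* first exclude false alarms by induction. They then describe the threshold by a subgradient and sum over the support to obtain an $\ell_1$ recursion. Both [1] and the recent exposition [4] follow [3]. For LISTA with support selection, this route lowers the contraction factor by one coherence unit for each trusted entry [3], [5, Appendix E]. In [6], Jiao *et al.* instead propagate a support condition together with an $\ell_\infty$ bound, and in [7], Zarka *et al.* adapt that argument to general weight matrices. The analyses in [6] and [7] use no prior information and give the larger factor $2\tilde\mu M_s$.

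The limits of recovery with a partly known support have also been studied. In [8], Herzet *et al.* show that, for $M_r$ correct indices, coherence below $1/(2M_s-M_r-1)$ is sufficient and worst-case necessary for greedy methods and $\ell_p$ relaxation. The worst-case necessity for $M_r=0$ is due to Cai *et al.* [9].

However, the guarantee in [1] extends beyond this limit, and it cannot be proved as printed. In this paper, we give a short proof of its sharp corrected form. Our contributions are the following.

1) We prove the corrected theorem from one invariant: the error lies in a shrinking box whose sides are proportional to $0$, $1$ and $2$ on inactive, known and unknown coordinates. The elementary estimates are those of [3] and [6], the idea of propagating a box is from [6], and the sparsity condition is that of [8]. What we add is the choice of side lengths, which merges the support and error arguments and yields exact constants.
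2) We construct an instance that attains the bound at every layer. It refutes the printed rate whenever $0<M_r<M_s$ and that rate is below one, for every threshold sequence allowed in [1].
3) We prove the restricted isometry guarantee [1, Theorem 3] directly, for the noiseless rescaled network used in its original proof and under a weaker hypothesis.

Section II describes the model and the published claim. Section III states the results, Section IV gives a small counterexample, and Section V concludes. The proofs are in the appendices and rely on no cited result.

Throughout, $\mathbf v[i]$ is the $i$-th entry of $\mathbf v$, and $\mathbf v_{\mathcal T}$ is $\mathbf v$ with the entries outside $\mathcal T$ set to zero. Absolute values of vectors and inequalities between vectors are entrywise. The all-ones vector is $\mathbf 1$.

## II. System Description

### A. System Model

As in [1], real and imaginary parts are stacked, so all quantities are real. The received pilot signal is

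$$\mathbf y_p=\mathbf P\mathbf h^*+\mathbf n_p,\qquad \|\mathbf h^*\|_\infty\le\omega_1,\quad \|\mathbf n_p\|_1\le\sigma, \tag{1}$$

where $\mathbf P\in\mathbb R^{l_p\times M}$. The support $\mathcal M$ of $\mathbf h^*$ has $M_s\ge1$ elements. The receiver knows a subset $\mathcal M_r\subseteq\mathcal M$ with $M_r$ elements.

*Definition 1 (M-PIAN [1]):* Starting from $\mathbf h^0=\mathbf 0$, the layers compute

$$\mathbf h^{t+1}=\eta_{\theta^t}\big(\mathbf h^t+\mathbf W(\mathbf y_p-\mathbf P\mathbf h^t)\big). \tag{2}$$

The map $\eta_\theta$ leaves the coordinates in $\mathcal M_r$ unchanged. To every other coordinate it applies $f_\theta(v)=\operatorname{sign}(v)\max\{|v|-\theta,0\}$.

The main proof uses only two properties of $f_\theta$:

$$f_\theta(v)=0\ \text{ if }|v|\le\theta,\qquad |f_\theta(v)-v|\le\theta\ \text{ for all }v. \tag{3}$$

*Definition 2 (Mutual Coherence):* The weights are *normalized* if $\mathbf{WP}$ has unit diagonal. Their coherence, which we take to be positive, is

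$$\tilde\mu=\max_{i\ne j}|(\mathbf{WP})_{ij}|. \tag{4}$$

Put $\omega_2=\max_{i,j}|\mathbf W_{ij}|$ and $\varepsilon=\omega_2\sigma$, so that $\|\mathbf W\mathbf n_p\|_\infty\le\varepsilon$. The error of layer $t$ is $\mathbf e^t=\mathbf h^t-\mathbf h^*$. We call the thresholds *admissible* if they meet the requirement of [1],

$$\theta^t\ge\tilde\mu\|\mathbf e^t\|_1+\varepsilon\quad\text{for all }t. \tag{5}$$

### B. The Published Guarantee

Theorem 2 of [1] assumes normalized weights, admissible thresholds and

$$M_s<\max\{1+1/\tilde\mu,\ (1+1/\tilde\mu)/2+M_r\}. \tag{6}$$

It concludes that every $\mathbf h^t$ is supported in $\mathcal M$ and that

$$\|\mathbf e^{t+1}\|_2\le K\omega_1\rho_0^{\,t}+\frac{(2M_s-M_r)\,\omega_2\sigma}{1-\rho_0}, \tag{7}$$

where $\rho_0=\tilde\mu\max\{M_s-1,\,2M_s-2M_r-1\}$. The constant $K$ is unspecified in the statement and equals $M_s$ in its proof.

The support claim is correct. The error bound needs three changes.

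- The thresholds need an upper limit when $M_r<M_s$, since large thresholds keep the unknown coordinates at zero.
- The condition $\rho_0<1$ is (6) with a minimum in place of the maximum.
- The rate $\rho_0$ is itself too small. Equations (35) and (37) of [1] omit the interference between the known and unknown parts of the support.

## III. Theoretical Analysis

### A. Convergence Under Mutual Coherence

An inactive coordinate is set to zero and has no error. A known coordinate suffers interference. An unknown coordinate suffers interference and a shrinkage of about the same size. We therefore assign the weights

$$\mathbf c[i]=\begin{cases}0,& i\notin\mathcal M,\\ 1,& i\in\mathcal M_r,\\ 2,& i\in\mathcal M\setminus\mathcal M_r,\end{cases} \tag{8}$$

and define

$$D=\sum_i\mathbf c[i]=2M_s-M_r,\qquad \rho=\tilde\mu(D-1). \tag{9}$$

*Theorem 1 (Componentwise Guarantee):* Consider (1) and (2) with normalized weights.

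1) For all admissible thresholds, every $\mathbf h^t$ is supported in $\mathcal M$.
2) Let $a_0$ satisfy $|\mathbf h^*|\le a_0\mathbf c$, for instance $a_0=\omega_1$, and let $a_{t+1}=\rho a_t+\varepsilon$. Choose the thresholds layer by layer in the interval

$$\tilde\mu\|\mathbf e^t\|_1+\varepsilon\ \le\ \theta^t\ \le\ \tilde\mu Da_t+\varepsilon. \tag{10}$$

Then this interval is never empty, and

$$|\mathbf h^t-\mathbf h^*|\le a_t\,\mathbf c\quad\text{for all }t\ge0. \tag{11}$$

The left end of (10) is the smallest threshold allowed in [1]. With $a_0=\omega_1$, the right end depends only on $M_s$, $M_r$, $\tilde\mu$, $\omega_1$ and $\varepsilon$, so it does not require the channel realization.

*Corollary 1 (Corrected M-PIAN Convergence Guarantee):* In Theorem 1, take $a_0=\omega_1$ and suppose that $\rho<1$, that is,

$$M_s<(1+1/\tilde\mu+M_r)/2. \tag{12}$$

For all thresholds in (10),

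$$\|\mathbf e^t\|_2\le\sqrt{4M_s-3M_r}\,\Big(\omega_1\rho^t+\frac{\omega_2\sigma}{1-\rho}\Big). \tag{13}$$

For the smallest admissible thresholds, we also have

$$\|\mathbf e^t\|_2\le M_s\omega_1\rho^t+\frac{(2M_s-M_r)\,\omega_2\sigma}{1-\rho}. \tag{14}$$

Both results are proved in Appendix A. Bound (13) already gives (7) with $\rho$ in place of $\rho_0$, and with prefactors of order $\sqrt{M_s}$ rather than $M_s$. We record (14) only to recover the constant $K=M_s$ for small supports too. The two rates differ by

$$\rho-\rho_0=\tilde\mu\min\{M_r,\ M_s-M_r\}. \tag{15}$$

Hence (14) gives the printed bound when $M_r=0$ or $M_r=M_s$.

Compared with [1] and [3], the proof of (11) and (13) needs no separate support induction, no subgradient and no double sums. Compared with [6] and [7], it carries one hypothesis instead of two and has no continuation constants to tune. It also covers prior information and reaches the exact rate, as we show next.

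### B. Sharpness of the Guarantee

*Theorem 2 (Exact Worst Case):* Fix $M\ge2$, sets $\mathcal M_r\subseteq\mathcal M\ne\emptyset$, and numbers $\tilde\mu>0$, $\sigma\ge0$ and $a_0>0$. Let

$$\mathbf P=\begin{bmatrix}(1+\tilde\mu)\mathbf I-\tilde\mu\mathbf 1\mathbf 1^T\\ \mathbf 0^T\end{bmatrix},\quad \mathbf W=\begin{bmatrix}\mathbf I&\mathbf 1\end{bmatrix},\quad \mathbf n_p=\begin{bmatrix}\mathbf 0\\-\sigma\end{bmatrix},\quad \mathbf h^*=a_0\mathbf c. \tag{16}$$

These weights are normalized, with coherence $\tilde\mu$ and $\varepsilon=\sigma$. Put $b_0=a_0$ and $b_{t+1}=\min\{a_0,\ \rho b_t+\varepsilon\}$. Then, for all admissible thresholds,

$$\mathbf h^*-\mathbf h^t\ge b_t\,\mathbf c\quad\text{for all }t\ge0. \tag{17}$$

The proof, in Appendix B, reverses the inequalities of Appendix A. Equal negative correlations are the standard extremal configuration for coherence conditions, cf. [8], [9]. Here they determine the whole trajectory of the network, with three consequences.

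1) If $\rho<1$ and $a_0\ge\varepsilon/(1-\rho)$, then $b_t=a_t$. Thus (11) is an equality in every coordinate and layer, and neither the rate nor the noise floor in (13) can be lowered.
2) If $\rho\ge1$, then $b_t=a_0$ for all $t$, even without noise. Thus (12) cannot be relaxed.
3) Let $\sigma=0$, $0<M_r<M_s$ and $\rho_0<1$. Then (6) holds, but $\|\mathbf e^t\|_2\ge a_0\min\{1,\rho\}^t$. Since $\min\{1,\rho\}>\rho_0$ by (15), the bound (7) fails for large $t$, whatever $K$ and the admissible thresholds are.

The qualitative conclusion of [1] remains valid. Each known index lowers the worst-case rate by $\tilde\mu$, and every two known indices allow one more selected pilot in (12).

### C. Convergence Under Restricted Isometry

*Definition 3 (Restricted Isometry Constant):* The constant $\delta_k[\mathbf A]$ is the largest spectral norm of a principal submatrix of $\mathbf I-\mathbf A^T\mathbf A$ of order at most $k$.

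Let $\mathbf U$ be an invertible diagonal matrix and $\mathbf V$ any matrix with $l_p$ columns. Put $\mathbf A=\mathbf{VPU}$ and $\mathbf x^*=\mathbf U^{-1}\mathbf h^*$. The proof of [1, Theorem 3] concerns the rescaled network [1, eq. (54)],

$$\mathbf x^{t+1}=\eta_{\theta^t}\big(\mathbf x^t+\mathbf A^T(\mathbf V\mathbf y_p-\mathbf A\mathbf x^t)\big),\qquad \mathbf x^0=\mathbf 0. \tag{18}$$

It asserts convergence when $M_s<2M_r$ and $\inf_{\mathbf U,\mathbf V}\delta_D[\mathbf{VPU}]<0.2$. It does so by citing Vaswani and Lu [10], whose result concerns an $\ell_1$ minimizer rather than the iteration. A direct induction gives the following.

*Theorem 3 (Restricted Isometry Guarantee):* Let $\mathbf n_p=\mathbf 0$, $\delta=\delta_D[\mathbf A]<1/3$ and $B\ge\|\mathbf x^*\|_2$. There are thresholds, depending only on $\mathbf A$, $M_s$, $M_r$ and $B$, for which (18) satisfies

$$\|\mathbf x^t-\mathbf x^*\|_2\le(3\delta)^tB\quad\text{for all }t\ge0.$$

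In particular, $\mathbf U\mathbf x^t\to\mathbf h^*$.

Suitable $\mathbf U$ and $\mathbf V$ exist whenever the infimum above is below $1/3$, and the condition $M_s<2M_r$ is not needed. The proof is in Appendix C. The idea of keeping the iterates sparse under decreasing thresholds appears in the work of Xiao and Zhang [11]. The constant $1/3$ is known for hard thresholding without prior information [12].

## IV. Numerical Example

The printed bound already fails for an underdetermined system with three unit-norm pilots. Take $\sigma=0$, $\mathcal M_r=\{1\}$ and

$$\mathbf P=\begin{bmatrix}1&-1/2&-1/2\\0&\sqrt3/2&-\sqrt3/2\end{bmatrix},\qquad \mathbf W=\mathbf P^T,\qquad \mathbf h^*=[1,2,0]^T.$$

Here $\tilde\mu=1/2$, $M_s=2$, $M_r=1$ and $\rho_0=1/2$. Condition (6) holds even with a minimum, so the bound (7) halves at each layer.

However, $\mathbf W\mathbf y_p=[0,\,3/2,\,-3/2]^T$, and (5) forces $\theta^t\ge3/2$ whenever $\mathbf h^t=\mathbf 0$. Hence $\mathbf h^t=\mathbf 0$ for all $t$, and the error stays at $\sqrt5$. This agrees with $\rho=1$.

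Changing the receiver does not help. The channel $[-1,0,-2]^T$ has the same sparsity, the same known index and the same observation, so no receiver can recover both channels.

## V. Conclusion

Weighting inactive, known and unknown coordinates by $0$, $1$ and $2$ reduces the coherence analysis of M-PIAN to one short induction. For normalized weights, thresholds in (10) and sparsity satisfying (12), the worst-case rate is exactly $\tilde\mu(2M_s-M_r-1)$. The smaller rate printed in [1] for a partly known support does not hold, although prior information still improves both the rate and the allowed sparsity.

## Appendix A
## Proof of Theorem 1 and Corollary 1

By (1), the argument of $\eta_{\theta^t}$ in (2) is $\mathbf h^*+\mathbf z$, where $\mathbf z=(\mathbf I-\mathbf{WP})\mathbf e^t+\mathbf W\mathbf n_p$. Since $\mathbf I-\mathbf{WP}$ has zero diagonal,

$$|\mathbf z[i]|\le\tilde\mu\sum_{j\ne i}|\mathbf e^t[j]|+\varepsilon. \tag{19}$$

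Bound (11) holds at $t=0$. Suppose that it holds at $t$. Then $\|\mathbf e^t\|_1\le Da_t$, so the interval (10) is nonempty. Moreover, (19) gives both $|\mathbf z[i]|\le\theta^t$ and $|\mathbf z[i]|\le\tilde\mu(D-\mathbf c[i])a_t+\varepsilon$. By (3),

$$\begin{aligned}
\mathbf c[i]=0:&\quad \mathbf e^{t+1}[i]=f_{\theta^t}(\mathbf z[i])=0,\\
\mathbf c[i]=1:&\quad |\mathbf e^{t+1}[i]|=|\mathbf z[i]|\le\tilde\mu(D-1)a_t+\varepsilon=a_{t+1},\\
\mathbf c[i]=2:&\quad |\mathbf e^{t+1}[i]|\le|\mathbf z[i]|+\theta^t\le\tilde\mu(2D-2)a_t+2\varepsilon=2a_{t+1}.
\end{aligned}$$

This is (11) at $t+1$. The first case uses only (5) and (19), so it also proves part 1. ∎

For the corollary, (13) follows from (11), because $a_t\le\omega_1\rho^t+\varepsilon/(1-\rho)$ and $\|\mathbf c\|_2^2=4M_s-3M_r$.

For the smallest thresholds, (19) reads $|\mathbf z[i]|\le\theta^t-\tilde\mu|\mathbf e^t[i]|$. The same three cases give $|\mathbf e^{t+1}|\le\theta^t\mathbf c-\tilde\mu|\mathbf e^t|$, both sides being zero outside $\mathcal M$. Adding the entries gives the recursion $\|\mathbf e^{t+1}\|_1\le\rho\|\mathbf e^t\|_1+D\varepsilon$, of the type used in [3]. Since $\|\mathbf e^0\|_1\le M_s\omega_1$ and $\|\mathbf e^t\|_2\le\|\mathbf e^t\|_1$, (14) follows. ∎

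## Appendix B
## Proof of Theorem 2

Bound (17) holds at $t=0$. Suppose that $\mathbf e^t\le-b_t\mathbf c$. With $\mathbf z$ as in Appendix A, (16) and (5) give

$$\mathbf z[i]=\tilde\mu\sum_{j\ne i}\mathbf e^t[j]-\varepsilon\le-\tilde\mu(D-\mathbf c[i])b_t-\varepsilon,\qquad \theta^t\ge\tilde\mu Db_t+\varepsilon.$$

If $\mathbf c[i]=0$, then $\mathbf e^{t+1}[i]=0$ by part 1 of Theorem 1.

If $\mathbf c[i]=1$, then $\mathbf e^{t+1}[i]=\mathbf z[i]\le-(\rho b_t+\varepsilon)\le-b_{t+1}$.

If $\mathbf c[i]=2$, we apply $f_\theta(v)\le\max\{v-\theta,0\}$ with $v=2a_0+\mathbf z[i]$ and obtain

$$\mathbf h^{t+1}[i]\le\max\{2a_0-2(\rho b_t+\varepsilon),\ 0\}=\mathbf h^*[i]-2b_{t+1}.$$

Thus (17) holds at $t+1$. ∎

## Appendix C
## Proof of Theorem 3

Put $u=M_s-M_r$, so that $D=M_s+u\ge2u$. In this appendix, write $\mathbf e^t=\mathbf x^t-\mathbf x^*$ and $B_t=(3\delta)^tB$. The argument of $\eta_{\theta^t}$ in (18) is $\mathbf x^*+\mathbf z$, where $\mathbf z=(\mathbf I-\mathbf A^T\mathbf A)\mathbf e^t$. Choose $\theta^t=\delta B_t/\sqrt u$ if $u\ge1$, and $\theta^t=\|\mathbf I-\mathbf A^T\mathbf A\|_2B_t$ if $u=0$.

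Let $\mathcal F_t$ be the part of the support of $\mathbf x^t$ outside $\mathcal M$. We prove by induction that

$$|\mathcal F_t|\le u,\qquad \|\mathbf e^t_{\mathcal M}\|_2+\|\mathbf e^t_{\mathcal F_t}\|_2\le B_t, \tag{20}$$

which implies the theorem. Statement (20) holds at $t=0$. Suppose that it holds at $t$.

Let $\mathcal T$ be either $\mathcal M$ or any set of at most $u$ indices. Both $\mathcal T\cup\mathcal M$ and $\mathcal T\cup\mathcal F_t$ have at most $D$ elements. Applying Definition 3 to $\mathbf e^t_{\mathcal M}$ and $\mathbf e^t_{\mathcal F_t}$ separately gives

$$\|\mathbf z_{\mathcal T}\|_2\le\delta B_t. \tag{21}$$

Every $i\in\mathcal F_{t+1}$ satisfies $|\mathbf z[i]|>\theta^t$. If $u\ge1$, then $u$ such indices would violate (21). If $u=0$, there are none, because $\|\mathbf z\|_2\le\theta^t$. Hence $|\mathcal F_{t+1}|\le u$.

Finally, (3), (21) and $|f_\theta(v)|\le|v|$ give

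$$\|\mathbf e^{t+1}_{\mathcal M}\|_2+\|\mathbf e^{t+1}_{\mathcal F_{t+1}}\|_2\le\|\mathbf z_{\mathcal M}\|_2+\sqrt u\,\theta^t+\|\mathbf z_{\mathcal F_{t+1}}\|_2\le3\delta B_t=B_{t+1}.$$

This is (20) at $t+1$. ∎
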